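# THE COMPLEXITY OF BEST-RESPONSE METHODS FOR NORMALIZED NASH EQUILIBRIA OF STRONGLY MONOTONE GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that see a jointly convex game only through its best responses, possibly regularized, and through the values and derivatives of each player's cost at his own response. We show that strong monotonicity does not make such methods efficient. There are smooth, unconstrained, strongly monotone two-player games, with dimension and condition number polynomial in $d$, on which they need more than $2^d-2$ responses to reach a fixed accuracy. This holds for randomized methods too, provided that the regularization parameter and, when it is positive, the trial points obey a bound prescribed in advance. Gradient steps solve the same games in polynomially many iterations. Conversely, a relaxation method with long memory solves every twice continuously differentiable jointly convex game whose pseudo-gradient is strongly monotone and Lipschitz continuous with known constants. It uses best responses only, and their number is bounded independently of the dimension. On the games of the lower bound, the two estimates agree up to a logarithmic factor in the exponent.

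**Key Words:** Generalized Nash equilibrium problem, Regularized Nikaido-Isoda function, Best response, Oracle complexity, Global convergence, Superlinear convergence.

## 1 Introduction

This paper studies how many best responses are needed to compute a normalized Nash equilibrium of a *generalized Nash equilibrium problem* (GNEP) with jointly convex constraints. Best responses, with or without a proximal term, are the basic operation of the methods built on the Nikaido-Isoda function [18]. Examples are the relaxation methods [8, 12, 22], the optimization reformulations [7], and the globalized Newton method of Dreves, von Heusinger, Kanzow and Fukushima [4]. Their global convergence theory uses special conditions, such as the one in [4, Lemma 2.3]. Gradient methods, by contrast, need only a monotonicity condition of the type introduced by Rosen [20]. We ask whether strong monotonicity alone makes the equilibrium computable from best responses, and at what cost.

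The question is suggested by a feature of the method in [4]. The players' costs at the current iterate cancel in its merit function. The whole method therefore examines a cost function only at points where its owner plays a regularized best response. We take this as the definition of a class of methods.

Some related facts are known. Best-response dynamics converge in convex-concave zero-sum games [11], but they can have attracting periodic orbits in strongly monotone games [2]. Latafat, Tatarenko and Bemporad [14] obtain convergence under monotonicity by correcting the response with an additional gradient evaluation. Their method that uses responses only requires a stronger condition. These results concern particular iterations, as does the lower bound for the double oracle algorithm in [25]. Exponential lower bounds for all algorithms are known for Brouwer fixed points [10] and nonconvex-nonconcave min-max problems [1], where there is no monotonicity. The lower bound for matrix games with best-response oracles in [6] is polynomial in the number of pure strategies. We are not aware of an earlier superpolynomial lower bound for strongly monotone games.

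The game has $N$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$ and has the cost function $\theta_\nu:\mathbb R^n\to\mathbb R$, where $n=\sum_\nu n_\nu$. The vector $x=(x^\nu,x^{-\nu})$ of all strategies must lie in a joint strategy set $X\subseteq\mathbb R^n$. The *pseudo-gradient* is $\Phi(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$.

**Assumption 1.1**

*(i) The functions $\theta_\nu$ are twice continuously differentiable, and $X$ is nonempty, closed and convex.*

*(ii) On $\mathbb R^n$, the map $\Phi$ is strongly monotone with modulus $\mu>0$ and Lipschitz continuous with constant $L$.*

*(iii) We have $mI\preceq\nabla^2_{x^\nu x^\nu}\theta_\nu(x)\preceq MI$ for all $x$ and $\nu$, where $\mu\le m\le M\le L$.*

Part (iii) only fixes notation, since (ii) implies it with $m=\mu$ and $M=L$. We call $\kappa:=L/\mu$ the condition number of the game. The ratio $\chi:=M/m$ is the condition number of the players' own problems. The projected gradient method reduces the error by a fixed factor in $O(\kappa^2)$ steps. For best responses we prove the following.

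- With regularization bounded in advance, in the sense of Theorem 3.4, every method needs more than $2^d-2$ responses on some game with $n=2d^8$, $\kappa=d^{O(1)}$ and $\chi=O(d^2)$.
- If the constants in Assumption 1.1 are known, $(2\kappa)^{O(\kappa^2)}$ unregularized responses suffice to halve the fixed-point residual. For affine $X$, the number is $(2\kappa)^{O(\sqrt\chi)}$. The method works for every regularization parameter and globalizes the Newton method of [4, 9] without the condition of [4, Lemma 2.3] (Theorems 4.3 and 4.4).

Section 2 collects the basic estimates and defines the class of methods. The lower bound is proved in Section 3. Section 4 contains the algorithm and its analysis, and Section 5 lists open questions. Auxiliary symbols introduced in Sections 3 and 4 are local to those sections.

Norms are Euclidean norms or the associated operator norms. We write $f'$ and $f''$ for the first and second derivatives of a map $f$. Constants hidden in $O(\cdot)$ are absolute, except in statements on local convergence.

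## 2 Preliminaries

Under Assumption 1.1 there is exactly one $\bar x\in X$ with

$$\Phi(\bar x)^T(z-\bar x)\ge0\quad\text{for all }z\in X. \tag{1}$$

It is the *normalized Nash equilibrium* [5, 20]. For $X=\mathbb R^n$, it is the unique Nash equilibrium. Given $\gamma\ge0$, the regularized Nikaido-Isoda function is

$$\Psi_\gamma(x,y):=\sum_{\nu=1}^N\Big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\frac\gamma2\|x^\nu-y^\nu\|^2\Big].$$

As in [4], we put

$$y_\gamma(x):=\operatorname*{argmax}_{y\in X}\Psi_\gamma(x,y),\qquad F_\gamma(x):=y_\gamma(x)-x,\qquad V_\gamma(x):=\Psi_\gamma(x,y_\gamma(x)).$$

The value $\gamma=0$ is allowed because $m>0$. We also write

$$m_\gamma:=m+\gamma,\qquad \kappa_\gamma:=\frac{L+\gamma}{\mu},\qquad \chi_\gamma:=\frac{M+\gamma}{m+\gamma}.$$

**Lemma 2.1** *Let Assumption 1.1 hold, and let $x\in\mathbb R^n$, $y=y_\gamma(x)$ and $g=x-y$. There is a symmetric matrix $W$ with $m_\gamma I\preceq W\preceq(M+\gamma)I$ such that*

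$$(\Phi(x)-Wg)^T(z-y)\ge0\quad\text{for all }z\in X. \tag{2}$$

*Furthermore,*

$$\|x-\bar x\|\le2\kappa_\gamma\|g\|,\qquad \|g\|\le2\kappa_\gamma\|x-\bar x\|,\qquad \Phi(\bar x)^T(y-\bar x)\le4\mu\kappa_\gamma^2\|g\|^2. \tag{3}$$

**Proof.** Let $W$ be block diagonal with blocks

$$\gamma I+\int_0^1\nabla^2_{x^\nu x^\nu}\theta_\nu(x^\nu-tg^\nu,x^{-\nu})\,dt.$$

Then (2) is the optimality condition for $y$. Put $e=x-\bar x$ and $f=\Phi(x)-\Phi(\bar x)$. Taking $z=\bar x$ in (2) gives $\Phi(\bar x)^T(y-\bar x)\le(Wg-f)^T(e-g)$. Hence

$$\mu\|e\|^2+m_\gamma\|g\|^2+\Phi(\bar x)^T(y-\bar x)\le2(L+\gamma)\|e\|\|g\|.$$

All three terms on the left are nonnegative by (1), and (3) follows. □

The Newton method of [4, 9] uses the *computable generalized Jacobian* $\partial_CF_\gamma(x)$. Its elements are built from the constraints and from the second derivatives of $\theta_\nu$ at $(y^\nu_\gamma(x),x^{-\nu})$, see [4, Lemma 2.6]. We need the following result from [9], in the form given in [4, Lemma 3.5 and the proof of Theorem 3.6]. Its nonsingularity hypothesis [4, Assumption 3.4] holds at $\bar x$ because $\Phi'(\bar x)$ is positive definite.

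**Lemma 2.2** *Let Assumption 1.1 hold and $\gamma>0$. Let $X$ be described by finitely many convex $C^2$ inequalities that satisfy the constant rank constraint qualification at $\bar x$. For $x$ near $\bar x$, the set $\partial_CF_\gamma(x)$ is nonempty, its elements $H$ are nonsingular, and*

$$\|x-H^{-1}F_\gamma(x)-\bar x\|=o(\|x-\bar x\|).$$

*If the costs and constraints have locally Lipschitz second derivatives, the right-hand side can be replaced by $O(\|x-\bar x\|^2)$.*

**Definition 2.3** A *query* is a pair $(x,\gamma)\in\mathbb R^n\times[0,\infty)$. Its *response data* consist of $y_\gamma(x)$ and, for each $\nu$, the value and all existing partial derivatives of $\theta_\nu$ at $(y^\nu_\gamma(x),x^{-\nu})$. The derivatives may have any order and involve any variables.

A *best-response method* knows $X$ and $\mu,L,m,M$. It chooses queries adaptively, possibly at random, receives their response data, and finally returns a point. Its other computations are unrestricted.

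The response data for $(x,\alpha)$ and $(x,\beta)$ determine the merit function $V_{\alpha\beta}:=V_\alpha-V_\beta$ at $x$, its gradient [4, Theorem 2.1], and $\partial_CF_\beta(x)$. Thus Algorithm 3.1 of [4] is a best-response method. So are the conjugate gradient and quasi-Newton variants proposed in [4, Section 5].

## 3 An Exponential Lower Bound

The proof has two parts. We first show that a vector field making an acute angle with a strongly monotone map can describe the best responses of a strongly monotone game, while the map itself stays invisible. We then construct such a field that leads through $2^d-1$ points, one at a time.

Three ingredients come from elsewhere. Fixed-point problems are encoded by imitating players in [16]. The dyadic factorization of a triangular matrix is classical, cf. [13]. The successive disclosure of random directions is a standard device for lower bounds, cf. [17].

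Fix a $C^\infty$ function $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,1]$, $\zeta=0$ on $[2,\infty)$ and $|\zeta'|\le2$. Fix also an even convex $C^\infty$ function $\phi:\mathbb R\to\mathbb R$ with $\phi(t)=|t|$ for $|t|\ge1$.

**Lemma 3.1** *There are absolute constants $C_0,C_1\ge3$ with the following property. Let $c\in(0,1]$ and $K\ge1$. Let $f,q:\mathbb R^p\to\mathbb R^p$ be $C^\infty$ maps such that $f$ is strongly monotone with modulus $c$ and, everywhere,*

$$\|q\|\le1,\qquad \|f'\|,\ \|q'\|,\ \|q''\|\le K.$$

*Put $R=C_0/c$, $K_1=(2K/c)^{C_1}$, $\delta=c^2/(27K_1^4)$, and*

$$\psi(s,\omega):=\frac c2\|\omega\|^2+c\,\zeta\Big(\frac{\|\omega\|}R\Big)\,\phi\Big(\frac{q(s)^T\omega}c\Big),$$

$$\theta(y,s):=f(s)^T(y-s)+\delta\,\psi\Big(s,\frac{y-s}\delta\Big).$$

*(i) The costs $\theta_1(x)=\theta(x^1,x^2)$ and $\theta_2(x)=\theta(x^2,x^1)$ satisfy Assumption 1.1 with*

$$\mu=\frac c3,\qquad m=\frac c{2\delta},\qquad M=\frac{C_0}{c\delta},\qquad L=3M.$$

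*Their pseudo-gradient vanishes at $(\bar s,\bar s)$, where $\bar s$ is the zero of $f$.*

*(ii) Let $G:=(f-q)/c$. On the open set of pairs $(y,s)$ for which $\omega=(y-s)/\delta$ satisfies $q(s)^T\omega<-c$ and $\|\omega\|<R$, we have*

$$\theta(y,s)=c\,G(s)^T(y-s)+\frac c{2\delta}\|y-s\|^2. \tag{4}$$

**Proof.** On the set in (ii), the second term of $\psi$ equals $-q(s)^T\omega$. This gives (4).

For (i), note that $\nabla^2_{\omega\omega}\psi$ is the sum of $cI$, the positive semidefinite matrix $c^{-1}\zeta\phi''qq^T$, and terms containing derivatives of the cutoff. The gradient and Hessian of the cutoff are $O(1/R)$ and $O(1/R^2)$. On its support, $|\phi'|\le1$ and $0\le c\phi\le c+2R$. The additional terms are therefore $O(1/R)$. For large $C_0$ we obtain

$$\frac c2I\preceq\nabla^2_{\omega\omega}\psi\preceq\frac{C_0}cI,$$

which yields $m$ and $M$.

The function $\psi$ does not depend on $s$ when $\|\omega\|>2R$. For $\|\omega\|\le2R$, the chain rule bounds $\nabla^2_{\omega s}\psi$, its $s$-derivative, and the $s$-derivative of $\nabla^2_{\omega\omega}\psi$ by a fixed polynomial in $K/c$. Choose $C_1$ so that $K_1$ exceeds these bounds, as well as $K$ and $2R$.

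Since $\psi$ is even in $\omega$, the pseudo-gradient is

$$\Phi(x)=\begin{pmatrix}f(x^2)+\nabla_\omega\psi(x^2,\omega)\\ f(x^1)-\nabla_\omega\psi(x^1,\omega)\end{pmatrix},\qquad \omega=\frac{x^1-x^2}\delta .$$

In particular, $\Phi(\bar s,\bar s)=0$. Put $A_i=f'(x^i)$, $E_i=\nabla^2_{\omega s}\psi(x^i,\omega)$ and $H_i=\nabla^2_{\omega\omega}\psi(x^i,\omega)$. Then

$$\|E_2-E_1\|\le\delta K_1^2,\qquad \|H_2-H_1\|\le\delta K_1^2.$$

Indeed, both differences vanish if $\|\omega\|>2R$, and otherwise $\|x^1-x^2\|\le\delta K_1$.

Write an arbitrary direction as $z=(\xi+\eta,\xi)$. We have

$$\Phi'(x)z=\begin{pmatrix}(A_2+E_2)\xi+H_2\eta/\delta\\ (A_1-E_1)(\xi+\eta)-H_1\eta/\delta\end{pmatrix}.$$

Thus $\|\Phi'(x)\|\le2K_1+2M\le3M$. Moreover,

$$\begin{aligned}
z^T\Phi'(x)z={}&\xi^T(A_1+A_2+E_2-E_1)\xi+\eta^T(A_2+E_2)\xi+\xi^T(A_1-E_1)\eta\\
&+\delta^{-1}\xi^T(H_2-H_1)\eta+\delta^{-1}\eta^TH_2\eta\\
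\ge{}&(2c-\delta K_1^2)\|\xi\|^2-5K_1^2\|\xi\|\|\eta\|+\frac{27K_1^4}{2c}\|\eta\|^2.
\end{aligned}$$

We have $\delta K_1^2\le c/27$ and $5K_1^2\|\xi\|\|\eta\|\le\frac c2\|\xi\|^2+\frac{25K_1^4}{2c}\|\eta\|^2$. It follows that

$$z^T\Phi'(x)z\ge c(\|\xi\|^2+\|\eta\|^2)\ge\frac c3\|z\|^2.\qquad\square$$

Formula (4) involves $G$ but not $f$, and $G$ need not be monotone. We now choose $f$ and $q$ so that $G$ reveals very little. For the rest of this section, $d$ is a sufficiently large integer, and

$$\ell=2^d-1,\qquad p=d^8,\qquad \tau=d^{-2},\qquad a=\frac1{72d},\qquad r=\frac8a,\qquad c=\frac a{180}.$$

For $1\le j\le\ell$ define

$$\mathcal A_j:=\{2^i\lfloor j/2^i\rfloor\mid 0\le i<d\}\setminus\{0\},\qquad \mathcal B_j:=\{2^i(\lfloor j/2^i\rfloor+1)\mid 0\le i<d\}\setminus\{2^d\}.$$

These sets have at most $d$ elements. They satisfy $\mathcal A_j\subseteq\{1,\dots,j\}$ and $\mathcal B_j\subseteq\{j+1,\dots,\ell\}$.

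If $k<j$, then $\mathcal A_j\cap\mathcal B_k\ne\emptyset$. To see this, take the largest $i$ for which $(k,j]$ contains a multiple of $2^i$. That multiple is unique, so it lies in both sets.

A system $v=(v_1,\dots,v_\ell)$ of unit vectors from $\{\pm p^{-1/2}\}^p$ is called *admissible* if $|v_i^Tv_j|\le d^{-3}$ for all $i\ne j$. Put

$$u_j:=v_j+d^{-1/2}\sum_{i\in\mathcal A_j}v_i,\qquad w_j:=-d^{-1/2}\sum_{i\in\mathcal B_j}v_i.$$

Note that $u_j$ depends only on $v_1,\dots,v_j$, and that $w_\ell=0$.

In each of these vectors, the absolute values of the coefficients sum to at most $2\sqrt d$. For admissible $v$, inner products among the $u_j$, $w_j$ and $v_j$ therefore differ by at most $4\tau$ from their values for an orthonormal system. Consequently,

$$\begin{gathered}
\|u_j\|\le3,\qquad \|w_j\|\le\tfrac32,\qquad v_j^Tu_j\ge1-4\tau,\\
|w_k^Tu_j|\le4\tau\quad(j\le k),\qquad w_k^Tu_j\le-\tfrac1d+4\tau\quad(j>k).
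\end{gathered} \tag{5}$$

Let $\varrho$ be the product of $p$ copies of a fixed smooth, compactly supported probability density, rescaled to $[-\tau/\sqrt p,\tau/\sqrt p]$. Its support lies in the ball of radius $\tau$. If a measurable map is bounded by 3, its convolution with $\varrho$ is $C^\infty$. Differentiating the kernel shows that the first two derivatives of the convolution are bounded by $d^{O(1)}$.

**Lemma 3.2** *For every admissible $v$ there is a monotone $C^\infty$ map $b:\mathbb R^p\to\mathbb R^p$ with $\|b\|\le2$ and $\|b'\|,\|b''\|\le d^{O(1)}$ such that, for all $s$ and $j$,*

$$(as+b(s))^T(s-u_j)\ge a\|s-u_j\|^2+w_j^T(s-u_j)-4\tau. \tag{6}$$

**Proof.** For $j\ne k$, (5) gives

$$(w_j-w_k)^T(u_j-u_k)\ge\frac1d-16\tau\ge\frac1{2d}\ge a\|u_j-u_k\|^2.$$

Hence the pairs $(u_j,w_j-au_j)$ form a monotone subset of $\mathbb R^p\times B$, where $B$ is the closed ball of radius 2 about the origin.

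The Debrunner-Flor theorem [3] states that, for compact convex $B$, any monotone subset of $\mathbb R^p\times B$ can be extended monotonically by a pair in $\mathbb R^p\times B$ with any prescribed first component. By Zorn's lemma, there is a monotone map $b_0:\mathbb R^p\to B$ with

$$(b_0(s)-w_j+au_j)^T(s-u_j)\ge0\quad\text{for all }s,j.$$

This map is continuous almost everywhere [19, Chapter 12], hence measurable. Put $b=b_0*\varrho$. Convolution preserves monotonicity. Averaging the last inequality over points within distance $\tau$ of $s$ yields $(b(s)-w_j+au_j)^T(s-u_j)\ge-4\tau$, which is (6). □

We fix one such $b$ for each admissible $v$. For $1\le k\le\ell$, let $J_k(s)$ be the smallest $j\in\{1,\dots,k\}$ such that $|v_i^Ts|\le2\tau$ for all $i$ with $j\le i<k$. Define

$$U_k:=u_{J_k(\cdot)}*\varrho,\qquad U:=U_\ell,\qquad g(s):=s-U(s).$$

The map $U_k$ is bounded by 3 and depends only on $v_1,\dots,v_k$. Finally, put

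$$f_0(s):=as+\zeta\Big(\frac{\|s\|}r\Big)b(s),\qquad q_0:=f_0-\frac a2g,$$

$$f:=\frac{f_0}{30},\qquad q(s):=\zeta\Big(\frac{\|s\|}{3r}\Big)\frac{q_0(s)}{30}.$$

We call $s$ *$k$-blind* if $|v_i^Ts|<\tau$ for $i=k,\dots,\ell$. This is an open condition.

**Lemma 3.3** *Let $v$ be admissible.*

*(i) The maps $f,q$ satisfy the hypotheses of Lemma 3.1 with a constant $K=d^{O(1)}$ that does not depend on $v$.*

*(ii) The zero $\bar s$ of $f$ satisfies $\|\bar s-u_\ell\|\le\frac14$.*

*(iii) If $s$ is $k$-blind, then $U(s)=U_k(s)$. If, in addition, $\|s\|<3r$, then*

$$G(s)=3(s-U_k(s)),\qquad \|G(s)\|\le\frac1c,\qquad q(s)^TG(s)\ge4c.$$

**Proof.** (i) In $f_0'$, the term containing the derivative of the cutoff has norm at most $4/r=a/2$. Since $b$ is monotone, $f$ is strongly monotone with modulus $a/60\ge c$. Next,

$$q_0(s)=\frac a2g(s)+\Big[aU(s)+\zeta\Big(\frac{\|s\|}r\Big)b(s)\Big], \tag{7}$$

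and the bracket has norm at most 3. Thus $\|q_0(s)\|\le28$ for $\|s\|\le6r$, and $\|q\|\le1$ everywhere. The derivative bounds follow from those for $b$ and $U$.

(ii) From $f_0(\bar s)=0$ we get $\|\bar s\|\le2/a<r$. Hence (6) with $j=\ell$ gives $\|\bar s-u_\ell\|^2\le4\tau/a=O(1/d)$.

(iii) If $\|s'-s\|\le\tau$, then $|v_i^Ts'|\le2\tau$ for $i\ge k$, so $J_\ell(s')=J_k(s')$. This proves $U(s)=U_k(s)$. It also shows that $U(s)=\sum_j\lambda_ju_j$ is a convex combination involving only indices $j$ with

$$|v_i^Ts|\le3\tau\quad\text{for all }i\ge j.$$

For these indices, (5) implies

$$\|s-u_j\|\ge v_j^T(u_j-s)\ge1-7\tau,\qquad |w_j^T(s-u_j)|\le(3\sqrt d+4)\tau.$$

Suppose that $\|s\|\le r$. We average (6) with the weights $\lambda_j$ and use $\|g(s)\|^2\le\sum_j\lambda_j\|s-u_j\|^2$. This gives

$$q_0(s)^Tg(s)\ge\frac a2(1-7\tau)^2-(3\sqrt d+8)\tau\ge\frac a4.$$

If $\|s\|\ge r$, then $\|g(s)\|\ge r-3$, and (7) gives the same bound:

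$$q_0(s)^Tg(s)\ge\|g(s)\|\Big(\frac a2(r-3)-3\Big)\ge\frac a4.$$

For $\|s\|<3r$ we have $q(s)=q_0(s)/30$, and therefore $G(s)=3g(s)$. Hence $\|G(s)\|\le10r\le1/c$ and $q(s)^TG(s)\ge a/40\ge4c$. □

We can now prove the main result.

**Theorem 3.4** *There is an absolute constant $C$ such that the following holds for every sufficiently large integer $d$ and every $\Gamma>0$. There is a finite family of symmetric two-player games with $C^\infty$ costs and $d^8$ variables per player. They satisfy Assumption 1.1 with common constants such that*

$$\kappa\le d^C,\qquad \chi\le Cd^2,\qquad \Gamma\le m\le L\le d^C\Gamma,$$

*and their equilibria satisfy $\|\bar x\|\le5$. Consider either of the following settings.*

*(A) $X=\mathbb R^n$, and all queries satisfy $\gamma(1+\|x^1-x^2\|)\le\Gamma$. In particular, queries with $\gamma=0$ are unrestricted.*

*(B) $X=\{x\mid x^1=x^2\}$, and all queries satisfy $x\in X$ and $\gamma\le m$. Here the method also receives $V_\gamma(x)$ and all derivatives of $V_\gamma|_X$ at $x$.*

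*For every best-response method making at most $2^d-2$ queries, the family contains a game on which the output $\hat x$ satisfies $\|\hat x-\bar x\|\ge\frac12$ with probability at least $1-2^{-d}$.*

**Proof.** (a) For each admissible $v$, take the game given by Lemmas 3.1 and 3.3, and multiply both costs by $S:=\Gamma/c^2$. Then $\chi=2C_0/c^2=O(d^2)$ and $m=\Gamma/(2c\delta)\ge\Gamma$. Both $\kappa$ and $L/\Gamma$ are $d^{O(1)}$.

The point $(\bar s,\bar s)$ is a feasible zero of $\Phi$ in both settings, so it equals $\bar x$. Lemma 3.3 (ii) and (5) give

$$\|\bar x\|\le5,\qquad v_\ell^T\bar s\ge\tfrac34-4\tau. \tag{8}$$

(b) Consider an allowed query, a player $\nu$, and the rival's strategy $s=x^{-\nu}$. In both settings, $y_\gamma^\nu(x)$ is the unconstrained minimizer of the strongly convex function

$$y\mapsto S\theta(y,s)+\frac\gamma2\|y-x^\nu\|^2. \tag{9}$$

Suppose that $s$ is $k$-blind or that $\|s\|>6r$. We claim that the response data of player $\nu$ are then given by formulas involving only the query and $v_1,\dots,v_k$.

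First let $\|s\|>2r$. For $s'$ near $s$,

$$f(s')=\frac{as'}{30},\qquad q(s')=\frac a{60}\,\zeta\Big(\frac{\|s'\|}{3r}\Big)\big(s'+U_k(s')\big).$$

These formulas determine $\theta$ near $\mathbb R^p\times\{s\}$, which proves the claim.

Now let $\|s\|\le2r$. If $\theta$ is replaced by the right-hand side of (4), the minimizer of (9) is $y=s+\delta\omega$, where

$$\omega=-G(s)+\frac{\gamma\,(x^\nu-s+\delta G(s))}{Sc+\gamma\delta}.$$

In setting (A), $\delta\|G(s)\|\le1$ gives $\|\omega+G(s)\|\le\Gamma/(Sc)=c$. In setting (B), we have $x^\nu=s$ and $\gamma\delta\le Sc/2$, so $\omega=-tG(s)$ with $t\in[\frac23,1]$. In both cases Lemma 3.3 (iii) yields

$$q(s)^T\omega<-c,\qquad \|\omega\|<R.$$

Thus (4) holds near $(y,s)$. The point $y$ is therefore stationary for (9), and so it is the true response. Since $G(s')=3(s'-U_k(s'))$ for $s'$ near $s$, the claim follows.

In setting (B), we further have

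$$V_\gamma(s,s)=2S\big[\delta c\phi(0)-\theta(y,s)\big]-\gamma\|y-s\|^2.$$

The preceding formulas remain valid near $s$. Hence the claim also covers $V_\gamma|_X$ and its derivatives.

(c) Choose $v_1,\dots,v_\ell$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. We may assume that the method makes exactly $\ell-1$ queries, and we regard its output as query number $\ell$.

Consider a simulated run in which the $k$th query is answered by the formulas of (b) for that $k$, whether or not their hypothesis holds. Default values are used wherever a formula or the method is undefined. In this run, the $k$th query depends only on $v_1,\dots,v_{k-1}$ and on the method's own random choices.

For fixed $s\ne0$, Hoeffding's inequality gives

$$\Pr\big(|v_i^Ts|\ge t\big)\le2\exp\Big(-\frac{pt^2}{2\|s\|^2}\Big).$$

We apply it with $t=d^{-3}$ to the pairs $v_i,v_j$. We also apply it conditionally, with $t=\tau$, to each $v_i$ with $i\ge k$ and each of the two strategies in the $k$th query whose norm is at most $6r=O(d)$. There are at most $3\ell^2$ events. Each has probability at most $2\exp(-d^2/C')$, with $C'$ absolute.

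Hence, with probability at least $1-2^{-d}$, the system $v$ is admissible and, for every $k$, each strategy in the $k$th query is $k$-blind or has norm greater than $6r$.

On this event, (b) and induction show that the simulated run is the true run on the game belonging to $v$. The output then satisfies $|v_\ell^T\hat x^1|<\tau$ or $\|\hat x^1\|>6r$. By (8), $\|\hat x-\bar x\|\ge\frac12$ in either case. Averaging over $v$ gives an admissible system for which the failure probability is at least $1-2^{-d}$. □

**Remark 3.5** Theorem 3.4 applies to Algorithm 3.1 of [4] for any $\beta>\alpha>0$, with no bound on its trial points. Take $X=\mathbb R^n$, $\Gamma=\beta$ and $x^0=0$. If a Newton equation has several solutions, use the one of least norm. By symmetry, all trial points satisfy $x^1=x^2$, so setting (A) applies. On some game of the family, the iterate after $2^d-2$ subproblems is still at distance at least $\frac12$ from the equilibrium. The gradient method gets closer in $d^{O(1)}$ steps.

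Some restriction on $\gamma$ is necessary. For $X=\mathbb R^n$, the vector $-\gamma F_\gamma(x)$ tends to $\Phi(x)$ as $\gamma\to\infty$, so unlimited regularization gives access to gradients. $\Diamond$

## 4 Globalized Newton Method via Relaxation with Memory

Periodic orbits of best-response dynamics [2] and Theorem 3.4 leave open whether best responses can solve all strongly monotone games with an effort independent of the dimension. We now show that they can. The idea is to replace the difference $z^{t+1}-z^t$ in the relaxation method by a fractional difference [15] of small order.

Fix $\gamma\ge0$. Let $\vartheta:=\sqrt{\chi_\gamma}$ if $X$ is affine, and $\vartheta:=2\kappa^2$ otherwise. In both cases $1\le\vartheta\le2\kappa^2$. Define

$$\rho:=\frac1{8\vartheta},\qquad h:=\frac\rho{4\kappa},\qquad b_t:=\prod_{i=1}^t\Big(1-\frac\rho i\Big),\qquad c_j:=b_{j-1}-b_j.$$

Then $b_0=1$, $b_t\le(t+1)^{-\rho}$, $c_1=\rho$, $c_j>0$, and $\sum_{j=1}^tc_j+b_t=1$. By the binomial series,

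$$1-\sum_{j\ge1}c_j\sigma^j=(1-\sigma)^\rho\quad\text{for }|\sigma|\le1. \tag{10}$$

**Algorithm 4.1** *(Globalized Newton method via relaxation with memory)*

(S.0) *Choose $x^0\in\mathbb R^n$ and set $k:=0$.*

(S.1) *If $F_\gamma(x^k)=0$, STOP.*

(S.2) *(Optional.) If a nonsingular $H_k\in\partial_CF_\gamma(x^k)$ is available, compute $\tilde x:=x^k-H_k^{-1}F_\gamma(x^k)$. If $\|F_\gamma(\tilde x)\|\le\frac12\|F_\gamma(x^k)\|$, set $x^{k+1}:=\tilde x$ and go to (S.4).*

(S.3) *Starting from $z^0:=y_\gamma(x^k)$, generate*

$$z^{t+1}:=\sum_{j=1}^{t+1}c_jz^{t+1-j}+b_{t+1}z^0+h\big(y_\gamma(z^t)-z^t\big),\qquad t=0,1,\dots \tag{11}$$

*Let $x^{k+1}$ be the first $z^t$ with $\|F_\gamma(z^t)\|\le\frac12\|F_\gamma(x^k)\|$.*

(S.4) *Increase $k$ by one and return to (S.1).*

Since $h\le c_1$, the right-hand side of (11) is a convex combination of points of $X$. Thus all $z^t$ are feasible. For $\rho=1$, formula (11) would be the classical relaxation step.

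The analysis rests on the next lemma. It says that the fractional difference of a sequence cannot make a very obtuse angle with the image of that sequence under a monotone map. The first step of the proof is the positivity argument for symmetric Zames-Falb multipliers from control theory [21, 24].

**Lemma 4.2** *Let $f:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous with $f(0)=0$. Let $\xi_0,\dots,\xi_T\in\mathbb R^n$ and $w_t:=\xi_t-\sum_{j=1}^tc_j\xi_{t-j}$. Then*

$$\sum_{t=0}^Tf(\xi_t)^Tw_t\ge-2\rho\Big(\sum_{t=0}^T\|f(\xi_t)\|^2\Big)^{1/2}\Big(\sum_{t=0}^T\|w_t\|^2\Big)^{1/2}.$$

**Proof.** (a) First let $\xi\in\ell^2(\mathbb Z;\mathbb R^n)$ and $(D\xi)_t:=\xi_t-\sum_{j\ge1}c_j\xi_{t-j}$. Since $\sum_jc_j=1$, monotonicity gives

$$\langle f(\xi),(D+D^*)\xi\rangle=\sum_{j\ge1}c_j\sum_t\big(f(\xi_t)-f(\xi_{t-j})\big)^T(\xi_t-\xi_{t-j})\ge0.$$

By (10), $D$ has the Fourier symbol $(1-e^{i\omega})^\rho$, whose argument has absolute value at most $\pi\rho/2$. Parseval's identity yields

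$$\|\tfrac12(D-D^*)\xi\|\le\sin(\pi\rho/2)\|D\xi\|\le2\rho\|D\xi\|.$$

Together, these estimates give

$$\langle f(\xi),D\xi\rangle\ge-2\rho\|f(\xi)\|\|D\xi\|. \tag{12}$$

(b) For the finite sequence, we may assume that $f$ is strongly monotone with some modulus $\epsilon>0$. The general case follows by considering $f+\epsilon I$ and letting $\epsilon\downarrow0$. We may also assume that both factors in the assertion are positive. Write them as

$$A:=\Big(\sum_{t=0}^T\|f(\xi_t)\|^2\Big)^{1/2},\qquad \lambda A:=\Big(\sum_{t=0}^T\|w_t\|^2\Big)^{1/2}.$$

Set $\xi_t=0$ for $t<0$. For $t>T$, define $\xi_t$ as the unique solution of

$$\xi_t+\lambda f(\xi_t)=\sum_{j\ge1}c_j\xi_{t-j}.$$

Then $(1+\lambda\epsilon)\|\xi_t\|\le\sum_jc_j\|\xi_{t-j}\|$. Summation over $T<t\le T'$ gives

$$\lambda\epsilon\sum_{t=T+1}^{T'}\|\xi_t\|\le\sum_{t=0}^T\|\xi_t\|.$$

Hence the extended sequence belongs to $\ell^2$. Put $B^2:=\sum_{t>T}\|f(\xi_t)\|^2$. Since $(D\xi)_t=-\lambda f(\xi_t)$ for $t>T$, inequality (12) becomes

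$$\sum_{t=0}^Tf(\xi_t)^Tw_t-\lambda B^2\ge-2\rho\lambda(A^2+B^2).$$

The assertion follows because $2\rho\le1$. □

We first treat global convergence. No constraint qualification is needed.

**Theorem 4.3** *Let Assumption 1.1 hold and $\gamma\ge0$. Then Algorithm 4.1 is well defined, and each iteration needs at most $2+(2\kappa_\gamma)^{200\vartheta}$ new evaluations of $y_\gamma$. The iterates satisfy*

$$\|x^k-\bar x\|\le4\kappa_\gamma^2\,2^{-k}\|x^0-\bar x\|.$$

**Proof.** The error estimate follows from (3), since every iteration at least halves the residual. It remains to bound the length of step (S.3). Fix $T\ge1$ and consider $z^0,\dots,z^T$ generated by (11).

(a) Let $P$ be the orthogonal projector onto the linear span of $X-\bar x$. The map

$$f(\xi):=P\big[\Phi(\bar x+P\xi)-\Phi(\bar x)\big]$$

is monotone and Lipschitz continuous with constant $L$, and $f(0)=0$. Put

$$\xi_t:=z^t-\bar x,\qquad f_t:=f(\xi_t),\qquad g_t:=-F_\gamma(z^t),$$

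and let $W_t$ be the matrix from Lemma 2.1 at $z^t$. We claim that

$$\|f_t\|^2\le\vartheta^2m_\gamma\,g_t^TW_tg_t. \tag{13}$$

If $X$ is affine, (1) and (2) give $f_t=PW_tg_t$. Then (13) follows from $W_t^2\preceq(M+\gamma)W_t$. Otherwise, (3) gives $\|f_t\|\le2L\kappa_\gamma\|g_t\|\le2\kappa^2m_\gamma\|g_t\|$, which also implies (13).

(b) Let $\xi_{-1}=f_{-1}=g_{-1}=0$, and define $w_t$ as in Lemma 4.2. Recursion (11) reads

$$w_t=b_t\xi_0-hg_{t-1},\qquad t=0,\dots,T. \tag{14}$$

Introduce the following block vectors, indexed by $t=0,\dots,T$:

$$\mathbf f=(f_{t-1}),\quad \mathbf f^+=(f_t),\quad \mathbf g=(g_{t-1}),\quad \mathbf e=(b_t\xi_0/h),\quad \mathbf w=h(\mathbf e-\mathbf g).$$

By (10), the sequence $\xi_t-\xi_{t-1}$ is the convolution of $(w_t)$ with the coefficients of $(1-\sigma)^{1-\rho}$. Their absolute values sum to 2, so $\|\mathbf f^+-\mathbf f\|\le2L\|\mathbf w\|$. Lemma 4.2 therefore gives

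$$\langle\mathbf f,\mathbf w\rangle\ge-2\rho\|\mathbf f\|\|\mathbf w\|-4L\|\mathbf w\|^2.$$

Dividing by $h$, we obtain

$$\langle\mathbf f,\mathbf g\rangle\le2\rho\|\mathbf f\|\|\mathbf g\|+2\|\mathbf f\|\|\mathbf e\|+8hL\big(\|\mathbf g\|^2+\|\mathbf e\|^2\big). \tag{15}$$

(c) Put $Q:=\sum_{t<T}g_t^TW_tg_t$. Since $z^t$ is feasible, we may take $z=z^t$ in (2). This yields $g_t^TW_tg_t\le\Phi(z^t)^Tg_t$, and hence

$$Q\le\langle\mathbf f,\mathbf g\rangle+\Phi(\bar x)^T\sum_{t<T}g_t.$$

Summing (14) gives

$$h\sum_{t<T}g_t=\sum_{t=0}^Tb_t\xi_0-\sum_{t=0}^Tb_{T-t}\xi_t.$$

By (1), $\Phi(\bar x)^T\xi_t\ge0$ for every $t$. Consequently,

$$Q\le\langle\mathbf f,\mathbf g\rangle+\Delta,\qquad \Delta:=\frac1h\,\Phi(\bar x)^T\xi_0\sum_{t=0}^Tb_t. \tag{16}$$

(d) We have $\|\mathbf g\|^2\le Q/m_\gamma$ and, by (13), $\|\mathbf f\|^2\le\vartheta^2m_\gamma Q$. The parameters satisfy $2\rho\vartheta=\frac14$ and $8hL\le m_\gamma/4$. Also,

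$$2\|\mathbf f\|\|\mathbf e\|\le\frac Q4+4\vartheta^2m_\gamma\|\mathbf e\|^2.$$

Inserting these estimates into (15) and (16) gives $Q\le17\vartheta^2m_\gamma\|\mathbf e\|^2+4\Delta$. Thus

$$\sum_{t<T}\|g_t\|^2\le17\vartheta^2\|\mathbf e\|^2+\frac{4\Delta}\mu .$$

Let $r_k:=\|F_\gamma(x^k)\|$. Since $z^0=y_\gamma(x^k)$, (3) gives $\|\xi_0\|\le3\kappa_\gamma r_k$ and $\Phi(\bar x)^T\xi_0\le4\mu\kappa_\gamma^2r_k^2$. Moreover,

$$\sum_{t=0}^Tb_t^2\le\sum_{t=0}^Tb_t\le3T^{1-\rho},\qquad \frac{\vartheta\kappa_\gamma}h=32\vartheta^2\kappa\kappa_\gamma\le2^7\kappa_\gamma^6.$$

It follows that

$$\frac1T\sum_{t<T}\|F_\gamma(z^t)\|^2\le507\Big(\frac{\vartheta\kappa_\gamma}h\Big)^2T^{-\rho}r_k^2\le2^{23}\kappa_\gamma^{12}\,T^{-\rho}r_k^2.$$

For $T=\lceil(2\kappa_\gamma)^{200\vartheta}\rceil$, the right-hand side is at most $r_k^2/4$. Step (S.3) therefore stops at some $t<T$. Step (S.2) needs at most one further evaluation. □

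The fast local convergence of the Newton method is preserved.

**Theorem 4.4** *Suppose that the assumptions of Lemma 2.2 hold and that step (S.2) is always attempted. Unless Algorithm 4.1 stops at $\bar x$, it eventually accepts every Newton step and converges superlinearly. The rate is quadratic if the costs and constraints have locally Lipschitz second derivatives.*

**Proof.** By Theorem 4.3, $x^k\to\bar x$. By Lemma 2.2, the Newton point $\tilde x$ exists for large $k$. Using (3) twice, we obtain

$$\|F_\gamma(\tilde x)\|\le2\kappa_\gamma\|\tilde x-\bar x\|=o(\|x^k-\bar x\|)=o(\|F_\gamma(x^k)\|).$$

Hence $\tilde x$ is eventually accepted, and Lemma 2.2 gives the rates. □

To compare the two bounds, consider games in any dimension with $X=\mathbb R^n$, $\|\bar x\|\le5$, and condition numbers at most $\kappa$ and $\chi$. Let $\mathcal Q(\kappa,\chi)$ be the least worst-case number of queries with $\gamma=0$ that allows a best-response method to achieve $\|\hat x-\bar x\|<\frac12$ with probability at least $\frac12$.

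**Corollary 4.5** *There is an absolute constant $C$ such that, for $\chi\ge C$ and $\kappa\ge\chi^C$,*

$$C^{-1}\sqrt\chi\ \le\ \log\mathcal Q(\kappa,\chi)\ \le\ C\sqrt\chi\,\log\kappa .$$

**Proof.** For the lower bound, apply Theorem 3.4 in setting (A), with $d$ the integer part of a sufficiently small constant multiple of $\sqrt\chi$. For the upper bound, run $O(\log\kappa)$ iterations of Algorithm 4.1 from $x^0=0$ without step (S.2), and apply Theorem 4.3. □

## 5 Final Remarks

Strong monotonicity with known constants suffices for a globally convergent best-response method on every closed convex joint strategy set. It does not suffice for a polynomial one when the regularization is bounded in advance as in Theorem 3.4. In that situation, no other line search or search direction for the merit function $V_{\alpha\beta}$ can give a polynomial bound. One needs further structure, regularization adapted to the scale of the game, or information from outside Definition 2.3, such as the gradient correction in [14].

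Algorithm 4.1 is meant as a theoretical safeguard. It stores all inner iterates, its constants are large, and we have not tested it numerically.

Several questions remain open. Corollary 4.5 leaves a factor $\log\kappa$ in the exponent. For sets $X$ that are not affine, we do not know whether $\vartheta=2\kappa^2$ can be replaced by $O(\sqrt{\chi_\gamma})$. The dimension $2d^8$ has not been optimized. Finally, the construction gives each player many variables, and it does not settle the case of many players with one variable each.
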